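# Tight Prices of Anarchy for Polynomial Congestion Games with $L_p$-Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the congestion games with complementarities of Feldotto, Leder and Skopalik, a player pays the $L_p$ norm of the costs of her resources. We determine how inefficient the equilibria of these games can be, measured by the sum of the players' costs. Suppose that $n$ players use the same fixed $1\le p<\infty$ and that costs are linear with non-negative coefficients. Then the worst-case price of anarchy is $\Theta(n^{1-1/\sqrt p})$ for pure and mixed Nash equilibria, $\Theta(n^{\max\{1-1/\sqrt p,\ 1-1/p-2/p^2\}})$ for correlated equilibria, and $\Theta(n^{1-1/p})$ for coarse correlated equilibria. Hence smoothness cannot give the right bound for Nash equilibria if $p>1$, and the three exponents are distinct exactly if $p>2.875\ldots$ We also find the tight exponents for polynomial costs of every fixed degree. Finally, for linear costs, strategies of size at most $d$ and player-specific aggregation values at most $q$, we give the exact price of anarchy. It is smaller than the known bound by a factor of exactly $d^{1-1/q}$.

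## 1 Introduction

A service that is assembled from several shared components often suffers more from one slow component than from a mild slowdown of all of them. Standard congestion games [13] cannot express this, because every player adds up the costs of her resources. Feldotto, Leder and Skopalik [11] therefore replace the sum by an $L_p$ norm, where $p$ measures how strongly the resources complement each other.

If all players use the same $p$, this change looks harmless. Raising all resource costs to the power $p$ gives a standard congestion game with the same pure Nash equilibria. For standard games with polynomial costs, two facts about efficiency are well known. The price of anarchy is bounded independently of the number of players, and its worst-case value does not grow when players randomize or correlate their choices.

We show that both facts fail for every $p>1$, and we determine by how much. Taking $p$-th powers preserves neither the social cost nor the players' attitude towards risk. The first effect makes pure equilibria polynomially inefficient. The second makes the exponent depend on the equilibrium concept.

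### 1.1 Related Work

The price of anarchy goes back to Koutsoupias and Papadimitriou [12]. For standard congestion games with linear costs it equals $5/2$, as shown by Awerbuch et al. [3] and by Christodoulou and Koutsoupias [6], who extend the bound to correlated equilibria in [7]. Aland et al. [1] settle the polynomial case. Roughgarden [14] introduces smoothness and proves that, for every class of cost functions, the worst-case bound for pure equilibria also holds for coarse correlated equilibria.

Feldotto et al. [11] consider $L_p$-aggregation with strategies of size at most $d$ and aggregation values at most $q$. For linear costs they bound the price of anarchy by an expression of order $d^{2(1-1/q)}$, using an inequality of Christodoulou et al. [8]. They give no lower bound and ask whether methods designed for $L_p$ norms can do better. We are not aware of a later improvement. Takazawa [15] extends their existence results to weighted matroid games. Cole et al. [9] study $L_p$ path costs in non-atomic routing. They show that the price of anarchy can be far larger than for additive costs in multicommodity networks, but not in single-commodity networks if $p<\infty$.

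Gaps between equilibrium concepts are known in other settings. Ashlagi et al. [2] and Bradonjić et al. [4] compare correlated equilibria with Nash equilibria. Feldman et al. [10] separate correlated from coarse correlated equilibria in single-item auctions.

Two of our constructions use layers of players who congest the resources of a neighboring layer. This pattern comes from lower bounds for load balancing, see Caragiannis et al. [5]. Making an equilibrium unique by dominance is a standard way to bound the price of stability from below [7].

### 1.2 Our Contribution

Our main result concerns games with a common aggregation value $p$ and polynomial costs of degree at most $g$. For fixed $p$ and $g$, we determine the worst-case price of anarchy of $n$-player games up to a constant factor. We do so for pure, mixed, correlated and coarse correlated equilibria. For linear costs and $p=4$, the orders are $n^{1/2}$, $n^{1/2}$, $n^{5/8}$ and $n^{3/4}$. For Nash equilibria the exponent is always below $1$, whereas for correlated equilibria it tends to $g$ as $p$ grows. The lower bound for Nash equilibria holds in a game with a unique equilibrium, so it also settles the price of stability.

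With two different aggregation values, however close, the worst-case price of anarchy jumps to exactly $n^g$ if strategies may be arbitrarily large. For strategies of size at most $d$ and linear costs, we show that the bound of [11] can be divided by $d^{1-1/q}$ and that the result is exact. For pure equilibria of matroid games with linear costs, the right order is $d^{(1-1/q)/2}$.

### 1.3 Model/Preliminaries

A *congestion game with $L_p$-aggregation functions* has players $1,\dots,n$ and a finite set $R$ of resources. Player $i$ has a strategy space $\Sigma_i\subseteq 2^R$ and an aggregation value $p_i\in[1,\infty)$. In a state $S=(S_1,\dots,S_n)$, the load $n_r(S)$ is the number of players who use $r$. The cost of player $i$ and the social cost are
$$c_i(S)=\big\|\big(c_r(n_r(S))\big)_{r\in S_i}\big\|_{p_i},\qquad \mathrm{cost}(S)=\sum_i c_i(S).$$
The game has *degree $g$*, for an integer $g\ge1$, if $c_r(x)=\sum_{j=0}^g a_{r,j}x^j$ with all $a_{r,j}\ge 0$. It is *linear* if $g=1$. A resource is *private* if only one player can use it.

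A random state $S$ is a *coarse correlated equilibrium* (CCE) if $\mathbb E\,c_i(S)\le \mathbb E\,c_i(S_i',S_{-i})$ for all $i$ and all $S_i'\in\Sigma_i$. It is a *correlated equilibrium* (CE) if these inequalities hold conditionally on $S_i$. A CE is a *mixed Nash equilibrium* (MNE) if $S_1,\dots,S_n$ are independent, and a *pure Nash equilibrium* (PNE) if $S$ is deterministic.

Let $\mathrm{OPT}$ be the minimal social cost. For each concept, the *price of anarchy* is the largest value of $\mathbb E\,\mathrm{cost}(S)/\mathrm{OPT}$ over its equilibria, and the *price of stability* is the smallest. *Worst-case* values are suprema over the games of a class with $\mathrm{OPT}>0$.

A game is *$(\lambda,\mu)$-smooth* if $\sum_i c_i(O_i,S_{-i})\le\lambda\,\mathrm{cost}(O)+\mu\,\mathrm{cost}(S)$ for all states $S$ and $O$. If $\mu<1$, taking expectations bounds the price of anarchy of CCE by $\lambda/(1-\mu)$ [14].

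We use three elementary facts. The first is Hölder's inequality. For non-negative vectors or random variables $v,w$ and $\theta\in[0,1]$,
$$\|v^\theta w^{1-\theta}\|_u\le\|v\|_{u_1}^\theta\|w\|_{u_2}^{1-\theta}\qquad\text{if }\ \frac1u=\frac\theta{u_1}+\frac{1-\theta}{u_2}.\tag{1}$$
Products and powers are taken pointwise, and $0^0=1$. Second, for $v\in\mathbb R^m$,
$$\|v\|_t\le m^{\max\{0,\,1/t-1/u\}}\,\|v\|_u.\tag{2}$$
Third, let $T$ be a sum of independent $0/1$ variables and let $\nu\ge\max\{1,\mathbb ET\}$. Then $\mathbb E\,e^{T/\nu}\le\exp\big((e^{1/\nu}-1)\mathbb ET\big)\le e^2$. Hence for every $k\ge0$ there is a constant $M_k\ge1$, depending only on $k$, with
$$\mathbb E\,(T/\nu)^k\le M_k.\tag{3}$$

## 2 Efficiency of Equilibria with Identical Aggregation Functions

In this section and the next, all players use the same value $p$, and hidden constants depend only on $p$ and $g$. Let $\tau$ be the positive root of
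$$g\tau^2=p\,\big((g-1)\tau+1\big).$$
For linear games, $\tau=\sqrt p$. Evaluating both sides at $1$ and at $p$ shows that $1\le\tau\le p$, and that $\tau>1$ if $p>1$. Moreover,
$$g\,(1-t/p)\ \ge\ 1-1/t\quad\text{for }1\le t\le\tau,\ \text{ with equality at }t=\tau.\tag{4}$$

**Theorem 1.** *Fix $p\in[1,\infty)$ and $g\ge1$. The worst-case price of anarchy of games of degree $g$ with at most $n$ players and common aggregation value $p$ is $\Theta\big(n^{g(1-t/p)}\big)$, where*
$$t=\begin{cases}\tau&\text{for PNE and MNE},\\[2pt] \min\Big\{\tau,\ 1+\dfrac{g+1}{g^2p}\Big\}&\text{for CE},\\[4pt] 1&\text{for CCE}.\end{cases}$$

For $p>1$, the exponent for CCE is strictly the largest. Smoothness bounds apply to CCE, so they miss the other bounds by a polynomial factor. In linear games, CE have a larger exponent than MNE exactly if $\sqrt p>1+2/p$, that is, if $p>2.875\ldots$ Appendix B lists some values.

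We prove the upper bounds here and the lower bounds in Section 3. The idea is to bound the $L_t$ norm of the players' costs, which is stronger than bounding their sum. How large we may choose $t$ depends on how far the load of a resource can exceed what its users expect.

To measure this, consider a random state $S$, write $X_r=n_r(S)$, and fix $j\in\{1,\dots,g\}$. For $r\in S_i$ let $\ell_{ir}=\mathbb E[X_r^j\mid S_i]^{1/j}\ge1$. Define
$$h_r=\frac1{X_r}\sum_{i:\,r\in S_i}\Big(\frac{X_r}{\ell_{ir}}\Big)^{j+1},$$
and let $h_r=0$ if $X_r=0$.

**Proposition 2.** *For every random state, $\mathbb E\,h_r\le1$. If the strategies are independent, then $\mathbb E\,h_r^k\le M_{(j+1)k}$ for all $k\ge0$.*

*Proof.* For $r\in S_i$, Jensen's inequality gives $1/\ell_{ir}\le 1/\mathbb E[X_r\mid S_i]\le\mathbb E[1/X_r\mid S_i]$. Conditioning the $i$-th summand on $S_i$, we get
$$\mathbb E\,h_r=\mathbb E\sum_{i:\,r\in S_i}\frac{X_r^j}{\ell_{ir}^{j+1}}=\mathbb E\sum_{i:\,r\in S_i}\frac1{\ell_{ir}}\le\mathbb E\sum_{i:\,r\in S_i}\frac1{X_r}\le1.$$
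Now let the strategies be independent and put $\nu=\max\{1,\mathbb EX_r\}$. For $r\in S_i$ we have
$$\ell_{ir}\ge\mathbb E[X_r\mid S_i]=1+\sum_{i'\ne i}\Pr[r\in S_{i'}]\ge\nu.$$
Thus $h_r\le(X_r/\nu)^{j+1}$, and (3) applies. ∎

*Proof of the upper bounds in Theorem 1.* Let $S$ be an equilibrium, and let $t$ be the value that the theorem assigns to its concept. Then $1\le t\le\tau\le p$. Let $O$ be an optimal state with loads $o_r=n_r(O)$. Define
$$V_i=\mathbb E[c_i(S)\mid S_i],\qquad W=\Big(\mathbb E\sum_iV_i^t\Big)^{1/t},\qquad \kappa=g\Big(1-\frac tp\Big)-1+\frac1t.$$
By (4), $\kappa\ge0$. Hölder's inequality gives $\mathbb E\,\mathrm{cost}(S)\le n^{1-1/t}W$, so it suffices to show $W=O(n^\kappa)\cdot\mathrm{OPT}$.

*Step 1: The equilibrium condition.* We have $\mathbb EV_i^t\le\mathbb E\,c_i(O_i,S_{-i})^t$. For a CE, this follows from $V_i\le\mathbb E[c_i(O_i,S_{-i})\mid S_i]$ and Jensen's inequality. For a CCE we have $t=1$, and it is the definition.

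For integers $x\ge0$ it holds that $c_r(x+1)\le c_r(1)+2^g\sum_{j=1}^ga_{r,j}x^j$. Therefore
$$c_i(O_i,S_{-i})\le c_i(O)+2^g\sum_{j=1}^gU_i^{(j)},\qquad\text{where }\ U_i^{(j)}=\big\|(a_{r,j}X_r^j)_{r\in O_i}\big\|_p.$$
The triangle inequality now yields
$$W\le\mathrm{OPT}+2^g\sum_{j=1}^g\big(\mathbb E\,\|U^{(j)}\|_t^t\big)^{1/t}.\tag{5}$$

In Steps 2 to 4 we fix $j$. We write $a_r=a_{r,j}$ and $U=U^{(j)}$, use $\ell_{ir}$ and $h_r$ for this $j$, and put
$$\alpha=\frac{j(t-1)}{j+1},\qquad\theta=\theta_j=\frac{jt}{jt+1}.$$

*Step 2: A moment bound.* There is a constant $M\ge1$, depending only on $p$ and $g$, such that
$$\mathbb E\,h_r^{\alpha jp}\le M\quad\text{for all }r.\tag{6}$$
For an MNE this is the second part of Proposition 2. For a CE, the choice of $t$ gives $\alpha jp\le\frac{j^2}{j+1}\cdot\frac{g+1}{g^2}\le1$, so the first part and Jensen's inequality apply. For a CCE we have $\alpha=0$.

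*Step 3: Charging the loads to the users.* Define
$$y_r=\sum_{i:\,r\in S_i}a_rX_r^j\,\big(a_r\ell_{ir}^j\big)^{t-1},\qquad Y=\sum_ic_i(S)\,V_i^{t-1}.$$
Conditioning on $S_i$ shows that $\mathbb EY=W^t$. We have $\|(a_rX_r^j)_{r\in S_i}\|_p\le c_i(S)$. By convexity of the norm, we also have $\|(a_r\ell_{ir}^j)_{r\in S_i}\|_p\le V_i$. Since $p/t\ge1$, the triangle inequality and (1) give
$$\|y\|_{p/t}\le\sum_i\Big\|\Big((a_rX_r^j)^{1/t}(a_r\ell_{ir}^j)^{1-1/t}\Big)_{r\in S_i}\Big\|_p^t\le Y.\tag{7}$$
If $X_r\ge1$, convexity of $x\mapsto x^{-\alpha}$ gives
$$y_r=a_r^tX_r^{jt}\sum_{i:\,r\in S_i}\Big(\big(X_r/\ell_{ir}\big)^{j+1}\Big)^{-\alpha}\ \ge\ a_r^tX_r^{jt+1}h_r^{-\alpha}.$$
Hence $(a_rX_r^j)^{jt+1}\le y_r^j\,a_rh_r^{\alpha j}$, which also holds if $X_r=0$. For resources with $o_r\ge1$ we rewrite this as
$$a_rX_r^j\le\big((y_r/o_r)^{1/t}\big)^{\theta}\,\big(a_ro_r^jh_r^{\alpha j}\big)^{1-\theta}.\tag{8}$$

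*Step 4: Summing over the deviations.* Let
$$A_i=\big\|\big((y_r/o_r)^{1/t}\big)_{r\in O_i}\big\|_p,\qquad Z_i=\big\|\big(a_ro_r^jh_r^{\alpha j}\big)_{r\in O_i}\big\|_p.$$
By (8) and (1), $U_i\le A_i^\theta Z_i^{1-\theta}$. From $p\ge t$ and (7) we get
$$\|A\|_p^p=\sum_{r:\,o_r\ge1}o_r^{1-p/t}\,y_r^{p/t}\le Y^{p/t}.$$
By (6), $\mathbb EZ_i^p\le M\,c_i(O)^p$. Using $t\le p$ again,
$$\big(\mathbb E\,\|Z\|_1^t\big)^{1/t}\le\sum_i(\mathbb EZ_i^p)^{1/p}\le M^{1/p}\,\mathrm{OPT}.\tag{9}$$
Define $u$ by $1/u=\theta/p+1-\theta$. Then
$$\frac1t-\frac1u=(1-\theta)\Big(j\Big(1-\frac tp\Big)-1+\frac1t\Big)\le(1-\theta)\kappa.$$
Since $\kappa\ge0$, inequalities (2) and (1) show that in every state
$$\|U\|_t\le n^{(1-\theta)\kappa}\,\|A\|_p^\theta\,\|Z\|_1^{1-\theta}\le\big(Y^{1/t}\big)^\theta\big(n^\kappa\|Z\|_1\big)^{1-\theta}.$$
Put $Q=M^{1/p}n^\kappa\,\mathrm{OPT}$. We apply (1) to these random variables and use $\mathbb EY=W^t$ and (9). This gives
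$$\big(\mathbb E\,\|U\|_t^t\big)^{1/t}\le W^{\theta}Q^{1-\theta}.$$

*Step 5: Solving for $W$.* Inequality (5) becomes $W\le Q+2^g\sum_{j=1}^gW^{\theta_j}Q^{1-\theta_j}$. If $W\le Q$, we are done. Otherwise, since $\theta_j\le\theta_g$, the right-hand side is at most $(g+1)2^g\,W^{\theta_g}Q^{1-\theta_g}$. Thus $W\le\big((g+1)2^g\big)^{gt+1}Q$. ∎

## 3 Lower Bounds for Identical Aggregation Functions

We complete the proof of Theorem 1 with three constructions. For $p=1$ all exponents are zero, so let $p>1$ and let $n$ be large. All three games use only cost functions of the form $ax^g$ and strategies of size at most $2n$.

We start with Nash equilibria, for which the exponent is $g(1-\tau/p)=1-1/\tau$ by (4). In the construction, a large group of players is kept away from its optimal resources by a much smaller group. That group is kept away from its own by a still smaller one, and so on.

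**Theorem 3.** *There is a game of degree $g$ with at most $n$ players and common aggregation value $p$ whose only CCE is a PNE of cost $\Omega(n^{1-1/\tau})\cdot\mathrm{OPT}$.*

*Proof.* Let $\gamma=1-\tau/p\in[0,1)$ and $\varepsilon=4^{-\tau}$. By (4), $1-g\gamma=1/\tau$. Put $m_0=\lfloor n/2\rfloor$ and $m_{k+1}=\lfloor\varepsilon m_k^\gamma\rfloor$, and stop at the first $K$ with $m_{K+1}=0$. For $0\le k\le K$, layer $k$ consists of $m_k$ players. Since $m_{k+1}\le m_k/4$, there are at most $n$ players.

Let $b_0=2$ and $b_{k+1}=2m_k^{1/p}b_k$. Each player in layer $k$ owns one resource, with cost function
$$b_k\Big(\frac{x}{m_{k+1}+1}\Big)^g.$$
Her *short* strategy consists of this resource. For $k\ge1$, her *long* strategy consists of all resources owned in layer $k-1$. For $k=0$, it consists of an additional private resource with cost function $x^g$.

A resource owned in layer $k-1$ has load at most $m_k+1$, so it costs at most $b_{k-1}$. Hence the long strategy of layer $k$ never costs more than $b_k/2$, and this also holds for $k=0$. If all of layer $k+1$ plays long, then the short strategy of layer $k$ costs exactly $b_k$. For $k=K$ this condition is vacuous. By downward induction, in any CCE all players play long with probability one. This state is a PNE, and its cost is at least $m_0$.

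Since $m_{k+1}+1\ge\varepsilon m_k^\gamma$, the state in which all players play short costs
$$\sum_{k=0}^K\frac{m_kb_k}{(m_{k+1}+1)^g}\le\varepsilon^{-g}\sum_{k=0}^Km_k^{1/\tau}b_k.$$
The ratio of consecutive terms in the last sum is
$$2m_k^{1/p}\Big(\frac{m_{k+1}}{m_k}\Big)^{1/\tau}\le2\varepsilon^{1/\tau}\,m_k^{1/p-(1-\gamma)/\tau}=\frac12.$$
Hence $\mathrm{OPT}\le4\varepsilon^{-g}m_0^{1/\tau}$, which proves the claim. ∎

Games with a common aggregation value always have a PNE [11, Proposition 1]. Together with the upper bound for PNE, this gives the following.

**Corollary 4.** *For the games of Theorem 1, the worst-case price of stability is $\Theta(n^{1-1/\tau})$ for each of the four equilibrium concepts.*

In a CCE, the players can take turns at causing the congestion, since only their average cost matters. This gives a larger exponent. The proof is in Appendix A.

**Theorem 5.** *There is a game of degree $g$ with $n$ players and common aggregation value $p$ that has a CCE of expected cost $\Omega(n^{g(1-1/p)})\cdot\mathrm{OPT}$.*

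In a CE, a player who learns that it is her turn would deviate. We therefore hide one crowded block of resources among many lightly used ones, so that a recommendation reveals little. Switching to another block would still help a player slightly. We prevent this by giving her a partner with whom she must stay coordinated.

**Theorem 6.** *Suppose that $t=1+\frac{g+1}{g^2p}<\tau$. Then there is a game of degree $g$ with at most $n$ players and common aggregation value $p$ that has a CE of expected cost $\Omega(n^{g(1-t/p)})\cdot\mathrm{OPT}$.*

*Proof.* We have $p>(g+1)/g$, since otherwise $t\ge1+1/g\ge p\ge\tau$. We may assume that $n$ is even. With $M_g$ from (3), put
$$\delta=\frac{n^{-1/p}}{12\cdot8^gM_g},\qquad\delta'=\delta^{(g+1)/g},\qquad H=\frac12\Big(\frac{n\delta}2\Big)^g.$$
Since $p>(g+1)/g$, we have $n\delta\ge n\delta'\ge2$ for large $n$. Let $B=2^m$ satisfy $1/\delta'\le B<2/\delta'$. Then $B\le n$.

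*The game.* For every $b\in\mathbb F_2^m$ there is a *block* of $n$ resources $(b,1),\dots,(b,n)$, each with cost function $x^g$. The players form $n/2$ pairs, and the two members of a pair carry the labels $0$ and $1$. Each pair has $2B$ *lock* resources of its own, one for each affine map $f:\mathbb F_2^m\to\mathbb F_2$. Their cost function is $HB^{-1/p}x^g$. A player $i$ with label $e$ has the following strategies:

- $O_i=\{(b,i)\mid b\in\mathbb F_2^m\}$;
- for each $b$, the strategy $T_i(b)$, which consists of block $b$ and the $B$ lock resources $f$ of her pair with $f(b)=e$.

The sets $O_i$ are disjoint, so $\mathrm{OPT}\le nB^{1/p}$.

*The distribution.* Draw a block $b^*$ uniformly at random, and mark each pair independently with probability $\delta$. Marked pairs receive block $b^*$. Every other pair receives an independent uniform block. If the pair of player $i$ receives $b$, she plays $T_i(b)$.

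Fix a player $i$ and condition on her recommendation $T_i(b)$. Her block is uniform whatever the marks are, so this does not change the distribution of the marks.

*Following the recommendation.* Her lock resources have load $1$, so their costs have norm $H$. The event $b^*=b$ has conditional probability $\delta+(1-\delta)/B\le2\delta$. Given $b^*$, the other pairs receive $b$ independently with probability at most $\pi$, where $\pi=2\delta$ if $b^*=b$ and $\pi=\delta'$ otherwise. The number of pairs on block $b$ is then a sum of independent $0/1$ variables with mean at most $1+n\pi/2\le n\pi$.

By (3), the expected norm of her block costs is at most
$$n^{1/p}M_g\Big(2\delta\,(4n\delta)^g+(2n\delta')^g\Big)\le3\cdot4^gM_g\,n^{1/p}\delta\,(n\delta)^g=\frac H2.$$
Her expected cost therefore lies between $H$ and $3H/2$.

*Deviating to $T_i(b')$ with $b'\ne b$.* Exactly $B/2$ affine maps satisfy $f(b')=e$ and $f(b)=1-e$. So she shares half of her lock resources with her partner, and she pays at least
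$$H\Big(\frac{1+2^{gp}}2\Big)^{1/p}\ge H\cdot\frac{1+2^g}2\ge\frac{3H}2.$$

*Deviating to $O_i$.* She now uses $(b^*,i)$, as do the members of all other marked pairs. Their expected number is $(n-2)\delta\ge n\delta/2$. By Jensen's inequality, her expected cost is at least $(n\delta/2)^g=2H$.

Hence the distribution is a CE. Its cost is at least $nH$, and
$$\frac{nH}{\mathrm{OPT}}\ge\frac H{B^{1/p}}=\Omega\Big(n^{\,g(1-1/p)-(g+1)/(gp^2)}\Big)=\Omega\big(n^{g(1-t/p)}\big).\qquad∎$$

If the assumption of Theorem 6 fails, the lower bound for CE is given by Theorem 3. This completes the proof of Theorem 1.

## 4 Efficiency of Equilibria with Player-Specific Aggregation Functions

The bounds above depend on all players using the same norm. The proofs for this section are in Appendix A.

**Proposition 7.** *Let $1\le p<q<\infty$. For $n$-player games of degree $g$ with aggregation values in $\{p,q\}$, the worst-case price of anarchy is exactly $n^g$ for each of the four equilibrium concepts.*

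The games in the proof have very large strategies, so we now bound the strategy size, as in [11]. Consider linear games in which all strategies have at most $d$ resources and all $p_i\le q$. Let $D=d^{1-1/q}$, let $z$ be the largest integer with $z^2/(z+1)\le D$, and put
$$\rho(D)=\frac{z^2+3z+1}{2z+1-D}.$$
Here $z\ge1$, $z-1<D<z+1$ and $z+1\le\rho(D)<z+2$, so $\rho(D)=D+O(1)$. The upper bound of [11, Theorem 3], in which $p$ is to be read as the largest aggregation value, is $D\cdot\rho(D)$.

**Theorem 8.** *For all $d\ge1$ and $q\in[1,\infty)$, the worst-case price of anarchy of linear games with strategies of size at most $d$ and aggregation values at most $q$ is exactly $\rho(D)$. This holds for each of the four equilibrium concepts, and also if all players use the value $q$.*

In a *matroid game*, every strategy space is the set of bases of a matroid. Such games have a PNE for arbitrary aggregation values [11]. Their worst case is also milder.

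**Theorem 9.** *For linear matroid games with ranks at most $d$ and aggregation values at most $q<\infty$, the worst-case price of anarchy of PNE is $\Theta(\sqrt D)$, with absolute constants.*

## 5 Conclusion

For polynomial costs and a common $L_p$ norm, we determined the growth of the price of anarchy in the number of players for four equilibrium concepts. For linear costs, we also determined its exact value in terms of the strategy size. The concepts coincide in the second parameter and can differ polynomially in the first. We leave open the joint dependence on $n$ and $d$, as well as the best constants in Theorem 1. Our lower bounds use asymmetric strategy spaces, and it would be interesting to know which of the separations survive in symmetric games or in networks.

## Appendix

## A Omitted Proofs

### A.1 Proof of Theorem 5

There are two blocks $b\in\{0,1\}$. Block $b$ consists of the resources $(b,1),\dots,(b,n)$, each with cost function $x^g$. Player $i$ may choose $\{(0,i)\}$, $\{(1,i)\}$, or one entire block. If all players choose single resources, each pays $1$, so $\mathrm{OPT}\le n$.

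Let $L=\lfloor n^{1-1/p}/4\rfloor$, which is at least $4$ for large $n$. Draw a block $b^*$ and a set of $L$ players, uniformly and independently. These players use all of block $b^*$ and pay $n^{1/p}L^g$. Every other player $i$ uses $(1-b^*,i)$ and pays $1$. The expected cost of each player is at least $L^g/8$ and at most $L^g/4+1\le L^g/2$.

Any fixed strategy lies in block $b^*$ with probability $1/2$. In that case its resources have load at least $L$ after the deviation. So every deviation costs at least $L^g/2$ in expectation. The distribution is therefore a CCE, and its expected cost is at least $(L^g/8)\cdot\mathrm{OPT}$. ∎

### A.2 Proof of Proposition 7

Since $c_r(n)\le n^gc_r(1)$, we have $c_i(O_i,S_{-i})\le n^gc_i(O)$ for all states $S$ and $O$. This gives the upper bound.

For the lower bound, let $A$ be a set of $m$ resources with cost function $m^{-1/p}x^g$. Put $\varepsilon=2n^gm^{1/q-1/p}$, and let $m$ be so large that $\varepsilon<1$. Player $1$ has value $p$ and chooses between $A$ and a private resource of cost $n^g-\varepsilon$. Every other player has value $q$ and chooses between $A$ and a private resource of cost $\varepsilon$.

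For the players with value $q$, the set $A$ never costs more than $\varepsilon/2$, so they all choose it. Player $1$ would then pay $n^g$ for $A$, so she takes her private resource. This PNE costs at least $n^g-\varepsilon$. If all players switch, the cost is $1+(n-1)\varepsilon$. The ratio tends to $n^g$ as $m\to\infty$. ∎

### A.3 Proof of Theorem 8

*Upper bound.* By [8, Lemma 1], all non-negative integers $x,y$ and all integers $z\ge1$ satisfy
$$y(x+1)\le\lambda y^2+\mu x^2,\qquad\text{where }\ \lambda=\frac{z^2+3z+1}{2z+1},\quad\mu=\frac1{2z+1}.$$
We apply this inside the norm. Since $\lambda\ge1$, every linear cost function satisfies $c_r(x+1)\le\lambda c_r(y)+\mu\,xc_r(x)/y$ for $y\ge1$. For states $S$ and $O$ with loads $x_r$ and $o_r$, the triangle inequality and $\|\cdot\|_{p_i}\le\|\cdot\|_1$ give
$$c_i(O_i,S_{-i})\le\lambda\,c_i(O)+\mu\sum_{r\in O_i}\frac{x_rc_r(x_r)}{o_r}.$$
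Let $\mathrm{cost}^1(S)=\sum_rx_rc_r(x_r)$ be the social cost under additive aggregation. Summing over the players, we obtain
$$\sum_ic_i(O_i,S_{-i})\le\lambda\,\mathrm{cost}(O)+\mu\,\mathrm{cost}^1(S).\tag{10}$$
By (2), $\mathrm{cost}^1(S)\le D\cdot\mathrm{cost}(S)$. So the game is $(\lambda,\mu D)$-smooth. For the $z$ of the theorem we have $\mu D<1$ and $\lambda/(1-\mu D)=\rho(D)$.

*Lower bound.* All players use the value $q$. Fix $k\ge2$. Put $L_1=0$, $L_j=z$ for $2\le j\le k$, and $L_j=z+1$ for $k<j\le2k$. Let $m_1=L_2\cdots L_{2k}$ and $a_1=1$. For $j<2k$, define $m_{j+1}$ and $a_{j+1}$ by
$$m_{j+1}L_{j+1}=d\,m_j,\qquad d^{1/q}a_{j+1}L_{j+1}=a_j(L_j+1).$$
Then $m_j$ is an integer multiple of $L_{j+1}$ for all $j<2k$.

Layer $j$ has $m_j$ players. Each owns a resource with cost function $a_jx$, which forms her short strategy. For $j<2k$, split layer $j$ into groups of $L_{j+1}$ players. Assign to the groups disjoint sets of $d$ resources owned in layer $j+1$. Such a set is the long strategy of each member of its group. In layer $2k$, the long strategy is an additional private resource of cost $a_{2k}(L_{2k}+1)$.

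If all players play long, the resources owned in layer $j$ have load $L_j$. Both strategies of a player in layer $j$ then cost $a_j(L_j+1)$, so this state is a PNE. Put $w_j=m_ja_j$ and $T_j=w_j(L_j+1)$. The PNE costs $T=\sum_jT_j$, and the state in which all play short costs $w=\sum_jw_j$.

Multiplying the two recursions gives $w_{j+1}L_{j+1}^2=DT_j$, so
$$\frac{T_{j+1}}{T_j}=\frac{D\,(L_{j+1}+1)}{L_{j+1}^2}.$$
By the choice of $z$, it follows that $T_1\le\dots\le T_k\ge\dots\ge T_{2k}$. In particular, $T_1$ and $T_{2k}$ are at most $T/k$.

For $L\in\{z,z+1\}$ we have $(2z+1)(L+1)=L^2+z^2+3z+1$. Taking $L=L_j$ and multiplying by $w_j$ gives
$$(2z+1)T_j=DT_{j-1}+(z^2+3z+1)w_j\qquad\text{for }j\ge2.$$
We sum over $j\ge2$ and use $w_1=T_1$ to get
$$(z^2+3z+1)\,w=(2z+1-D)\,T+(z^2+z)\,T_1+D\,T_{2k}.$$
Hence $T/w\to\rho(D)$ as $k\to\infty$. ∎

### A.4 Proof of Theorem 9

*Upper bound.* Let $S$ be a PNE and let $O$ be optimal. Against $S_{-i}$, player $i$ faces a fixed price for each resource, and $S_i$ minimizes the sum of the $p_i$-th powers of these prices. The minimum-weight bases of a matroid depend only on the order of the weights. So $S$ is also a PNE under additive aggregation. Theorem 8 with $q=1$ gives
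$$\mathrm{cost}^1(S)\le\tfrac52\,\mathrm{cost}^1(O)\le\tfrac52D\cdot\mathrm{OPT}.$$
Inequality (10) holds for every integer $z\ge1$. With $z=\lceil\sqrt D\rceil$ it yields $\mathrm{cost}(S)\le(\lambda+\frac52\mu D)\,\mathrm{OPT}=O(\sqrt D)\cdot\mathrm{OPT}$.

*Lower bound.* Let all players use the value $q$, and put $L=\lfloor\sqrt D\rfloor$. There are shared resources $r_1,\dots,r_d$ with cost function $x$. Each of $L$ *large* players chooses, for every $j$, either $r_j$ or a separate private resource of cost $L$. There are also $d$ *small* players, and the $j$-th chooses either $r_j$ or a private resource of cost $L+1$. All strategy spaces are the bases of partition matroids.

Let the large players use all shared resources and the small players their private ones. This is a PNE of cost at least $d(L+1)$. If all choices are reversed, the cost is $d+L^2d^{1/q}\le2d$. The ratio is at least $\sqrt D/2$. ∎

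## B Example Values for the Exponents

The table lists the exponent of $n$ in Theorem 1, rounded to three decimals.

| $g$ | $p$ | PNE and MNE | CE | CCE |
|---|---|---|---|---|
| 1 | 2 | 0.293 | 0.293 | 0.500 |
| 1 | 4 | 0.500 | 0.625 | 0.750 |
| 1 | 9 | 0.667 | 0.864 | 0.889 |
| 2 | 2 | 0.382 | 0.625 | 1.000 |
| 2 | 4 | 0.634 | 1.406 | 1.500 |
| 2 | 9 | 0.813 | 1.759 | 1.778 |
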